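\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pD}{\widehat{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sampling Error As A Mechanism For Global Convergence\\ In Ensemble Kalman Inversion}
\author{Claude}
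\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalman inversion is generally regarded as a local method. We study ensemble Kalman inversion (EKI) in the form given by Huang, Schneider and Stuart, with a random walk as evolution model, $N_\theta$ parameters, $N_y$ observations and a fixed finite ensemble. The evolution covariance is of order $\eps^2$, and the observation covariance is smaller by a sufficiently large fixed factor.

There are two main results. The first is a global convergence theorem. We assume that the data can be fitted exactly, that the forward map is either periodic or affine outside a ball, and that it satisfies nondegeneracy conditions which are generic when $2\le N_y\le N_\theta$. The misfit may have any number of local minima. Let the ensemble have more than $\min\{N_\theta,N_y\}$ members and start near any point outside a discrete set. Then, for small $\eps$ and with any prescribed probability less than one, EKI comes within $O(\eps)$ of a global minimizer in $O(\log(1/\eps))$ iterations. The constants depend on the problem and on the probability, and are not explicit. The second result is an example, satisfying the same hypotheses, on which extended, unscented and exact Gaussian Kalman inversion never approach a solution. The randomness of the finite ensemble is therefore essential.

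For over-determined problems EKI can be trapped. We show that a generic periodic reformulation with two extra parameters restores global convergence. This holds for any smooth forward map whose Jacobian has full rank at the solutions, provided that the parametrized region contains one.
\end{abstract}

\section{Introduction}

\subsection{Overview}

We wish to find $\theta\in\R^{N_\theta}$ with $\G(\theta)=y\in\R^{N_y}$, using only evaluations of $\G$. Huang, Schneider and Stuart \cite{HSS} propose to apply a Kalman-type filter to the system
\begin{subequations}\label{eq:sys}
\begin{align}
&\text{evolution:} &&\theta_{n+1}=\alpha\theta_n+(1-\alpha)r_0+\omega_{n+1}, &&\omega_{n+1}\sim\N(0,\Sigma_\omega),\\
&\text{observation:} &&y_{n+1}=\G(\theta_{n+1})+\nu_{n+1}, &&\nu_{n+1}\sim\N(0,\Sigma_\nu),
\end{align}
\end{subequations}
with every $y_n$ equal to $y$. This gives extended, unscented and ensemble Kalman inversion (ExKI, UKI and EKI), all derived from a Gaussian approximation algorithm (GAA). They prove exponential convergence of the GAA for linear $\G$, and leave the nonlinear case open. In their experiments the sampling error of EKI is a defect, which UKI removes.

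We ask what happens when the misfit
\[
\Phi(\theta)=\tfrac12\bigl|R^{-1/2}(\G(\theta)-y)\bigr|^2,\qquad R\succ0,
\]
has local minima. We take $\alpha=1$ and let both covariances in \eqref{eq:sys} be of order $\eps^2$. The ensemble is then far too narrow to average over the landscape. Its additive noise is also too weak to help: Langevin dynamics at temperature $\eps^2$ needs time $\exp(c/\eps^2)$ to leave a well \cite{FW}.

Nevertheless, under the hypotheses of Section \ref{sec:main}, EKI finds the basin of a global minimizer in a time independent of $\eps$. Three facts combine to produce this.
\begin{enumerate}
\item If $N_y\le N_\theta$, the Jacobian has a null vector $v$ at every critical point of $\Phi$ which does not fit the data. The evolution noise maintains spread along $v$, and the data cannot remove it. The update overshoots along $v$, so the critical point repels the mean.
\item Repulsion alone may end in a cycle. However, the gain of a finite ensemble remains random as $\eps\to0$. This allows arbitrarily long jumps along $v$.
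\item The resulting fluctuations are proportional to the residual, so they switch off at a solution.
\end{enumerate}

\subsection{Our Contributions}

\begin{itemize}
\item We prove global convergence of the unmodified EKI of \cite{HSS} with $\alpha=1$, for small $\Sigma_\omega$ and a small ratio of $\Sigma_\nu$ to $\Sigma_\omega$ (Theorem \ref{th:main}). It holds with high probability, to accuracy $O(\eps)$, over a long but finite horizon. The forward map must be periodic or affine outside a ball, and nondegenerate.
\item Under the same hypotheses, the limiting chain at $\eps=0$ converges almost surely to a solution (Theorem \ref{th:limit}).
\item The nondegeneracy conditions are generic for solvable problems with $2\le N_y\le N_\theta$ (Proposition \ref{pr:gen}). After a generic reformulation, they hold for any smooth problem with full-rank solutions, in any dimensions (Theorem \ref{th:lift}).
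\item We give examples in which the conclusion fails for ExKI, UKI and the GAA, and for EKI on an over-determined problem which has not been reformulated (Theorem \ref{th:neg}).
\end{itemize}

Section \ref{sec:alg} describes the algorithm and its small-noise limit, and Section \ref{sec:main} contains the convergence theory. Section \ref{sec:lift} treats general forward maps and Section \ref{sec:neg} gives the counterexamples. All proofs are collected in Appendix \ref{app}.

\subsection{Literature Review}

EKI was introduced in \cite{ILS}, and its linear theory was developed in \cite{SS,BSWW}. For nonlinear maps, \cite{CT,W} use variance inflation to prove convergence to critical points, or to the minimizer under convexity-type conditions. Recent papers randomize the ensemble so that it can leave its initial span \cite{CHMW,EKO}. Multimodal problems have been addressed by changing the method, through particle-dependent weighted covariances \cite{YW} or consensus dynamics \cite{FKR}. The averaging of rapid fluctuations is discussed in \cite{HSS} and analyzed formally in \cite{DDSW}. It concerns features finer than the ensemble, whereas the wells considered here are much wider than the ensemble. We know of no earlier theorem in which standard EKI leaves such wells.

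Our limiting chain is a Levenberg--Marquardt iteration with a random metric. It is related to random subspace Gauss--Newton methods \cite{CFS,CR}, whose guarantees concern stationary points. The closest precedent in spirit is Sumi's theorem that randomly relaxed Newton iteration finds roots of complex polynomials \cite{Sumi}; there the misfit has no spurious local minima. Noise which vanishes with the objective is known to give global convergence for stochastic gradient methods \cite{Woj,BCS}. In contrast, the fluctuations of our limiting chain vanish at every critical point, so escape has to come from an instability.

The proofs use several established tools. The logarithm of the distance to an invariant set is a standard Lyapunov function in stochastic persistence \cite{BS}, and we combine it with drift and controllability arguments \cite{MT}. We also use the Carbery--Wright inequality \cite{CW}, a smallest singular value bound of the kind in \cite{SST}, and the error bound condition of \cite{YF}.

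\section{The Kalman Inversion Algorithm}\label{sec:alg}

\subsection{Ensemble Kalman Inversion}

With $\alpha=1$, one step of EKI acts on $J$ particles as follows.
\begin{itemize}
\item Prediction step: $\widehat\theta^j=\theta_n^j+\omega^j$ and $\widehat y^j=\G(\widehat\theta^j)$.
\item Analysis step: $\theta^j_{n+1}=\widehat\theta^j+K(y-\widehat y^j-\nu^j)$, with $K=C^{\theta y}(C^{yy}+\Sigma_\nu)^{-1}$.
\end{itemize}
Here $C^{\theta y}$ and $C^{yy}$ are the sample covariances of the pairs $(\widehat\theta^j,\widehat y^j)$, normalized by $k:=J-1$. The draws $\omega^j\sim\N(0,\Sigma_\omega)$ and $\nu^j\sim\N(0,\Sigma_\nu)$ are independent across particles and steps. For fixed $Q,R\succ0$ we set
\begin{equation}\label{eq:hyper}
\Sigma_\omega=\eps^2Q,\qquad \Sigma_\nu=\eps^2\tau^2R,\qquad \theta_0^j\sim\N(r_0,\eps^2Q)\ \text{independently}.
\end{equation}
With $Q=I$ this is the prescription of \cite[Subsection 5.1]{HSS}, where $\gamma=\eps^2$ and $2\Sigma_\eta=\eps^2\tau^2R$.

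\subsection{The Small-Noise Limit}\label{ssec:limit}

The algorithm is equivariant under invertible linear changes of parameter and data. For the analysis we therefore take $Q=I$ and $R=I/k$. We write $z(\theta)=\G(\theta)-y$ and, discarding a constant factor, $\Phi=\frac12|z|^2$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

Let the columns of $U\in\R^{J\times k}$ be an orthonormal basis of the vectors with zero sum. The ensemble is determined by its mean $m$ and its rescaled spread $D=[\theta^1,\dots,\theta^J]U/\eps$. Put
\[
\Xi=[\omega^j]U/\eps,\qquad V=\sqrt k\,[\nu^j]U/(\eps\tau),\qquad Z=[\widehat y^j]U/\eps,
\]
and let $\eps\xi$, $\eps\upsilon$ and $\widehat y$ be the averages of the $\omega^j$, $\nu^j$ and $\widehat y^j$. The matrices $\Xi$ and $V$ are standard Gaussian. The variables $\Xi,V,\xi,\upsilon$ are independent, and their laws do not depend on $\eps$. With primes denoting the next iterate,
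\begin{equation}\label{eq:step}
\begin{gathered}
\pD=D+\Xi,\qquad K=\pD B(Z),\qquad B(Z):=Z^T(ZZ^T+\tau^2I)^{-1},\\
m'=m+\eps\xi-K(\widehat y-y+\eps\upsilon),\qquad D'=\pD-K\bigl(Z+\tau V/\sqrt k\bigr).
\end{gathered}
\end{equation}
The map $B$ is globally Lipschitz, and $\|B\|\le1/(2\tau)$.

The \emph{limiting chain} is \eqref{eq:step} with $\eps=0$, $\widehat y=\G(m)$ and $Z=Z^0:=d\G(m)\pD$. Its mean satisfies
\begin{equation}\label{eq:limit}
m'=m-\pD S\pD^T\nabla\Phi(m),\qquad S=\bigl((Z^0)^TZ^0+\tau^2I\bigr)^{-1}.
\end{equation}
The additive noise has disappeared from the mean, but the preconditioner $\pD S\pD^T$ is still random.

\section{Global Convergence}\label{sec:main}

\subsection{The Setting}

Let $\cS=\{z=0\}$ be the set of solutions, and let $\cC=\{\nabla\Phi=0\}\setminus\cS$ be the set of \emph{spurious} critical points.

\begin{assumption}\label{as:type}
The map $\G$ is $C^2$ and is of one of two types.
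\begin{itemize}
\item[(I)] Outside an open ball $\BB$ we have $\G(\theta)=G\theta+g_0$, where $G$ is surjective and $N_y\ge2$.
\item[(II)] $\G$ is periodic with respect to a lattice of full rank.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:nd}
\leavevmode
\begin{itemize}
\item[(a)] The matrix $d\G(\theta)$ is nonzero for every $\theta$.
\item[(b)] $\cS\ne\emptyset$, and $\dist(\theta,\cS)\le\kappa|z(\theta)|$ for some $\kappa$ and all $\theta$.
\item[(c)] At every $x\in\cC$ the Hessian $H=\nabla^2\Phi(x)$ is invertible, and $v^THv\ne0$ for some unit vector $v\in\ker d\G(x)$. For type II we also require the line $\R v$ to be dense modulo the lattice.
\end{itemize}
\end{assumption}

No smallness of the nonlinearity is assumed. Let $L$ bound both $\|d\G\|$ and the Lipschitz constant of $d\G$. By (b) and Taylor's formula,
\begin{equation}\label{eq:range}
z(\theta)=d\G(\theta)e+z_1,\qquad |e|\le\kappa|z(\theta)|,\qquad |z_1|\le L\kappa^2|z(\theta)|^2 .
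\end{equation}
Taking the inner product with $z$ shows that $|z|$ is bounded below on $\cC$. Hence $\cC$ is closed and, by (c), discrete. It is finite for type I, and finite modulo the lattice for type II.

At a spurious critical point $d\G^Tz=0$ with $z\neq0$, so $d\G$ has rank less than $N_y$. If $N_y\le N_\theta$ it therefore has a kernel. This makes Assumption \ref{as:nd} generic.

\begin{proposition}\label{pr:gen}
Let $2\le N_y\le N_\theta$, fix $y$, and let $\G$ be smooth and of type I or II. Arbitrarily close to $\G$ in $C^2$ there is a map of the same type which satisfies Assumption \ref{as:nd}, provided that it attains $y$. For type I, $y$ is always attained.
\end{proposition}

\subsection{Convergence Theorems}

Let $n_\eps=\exp(\eps^{-1/9})$ if all solutions are isolated, and $n_\eps=\eps^{-1/9}$ otherwise.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:type} and \ref{as:nd} hold, and let $J>\min\{N_\theta,N_y\}$. There is $\tau_0=\tau_0(\G,y,Q,R,J)>0$ with the following property. For every $\tau\in(0,\tau_0]$, $r_0\notin\cC$ and $p\in(0,1)$ there are $n_0$, $C$ and $\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$, EKI with \eqref{eq:hyper} satisfies
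\begin{equation}\label{eq:main}
\E\Bigl[1_{\Omega_\eps}\max_j\dist(\theta_n^j,\cS)\Bigr]\le C\bigl(4^{\,n_0-n}+\eps\bigr),\qquad n_0<n\le n_\eps,
\end{equation}
for an event $\Omega_\eps$ of probability at least $1-p$.

The same holds if the algorithm evaluates $\G+\eps g_\eps$ in place of $\G$, where $g_\eps$ and $dg_\eps$ are bounded uniformly in $\theta$ and $\eps$. In particular, the data may contain noise of size $O(\eps)$.
\end{theorem}

\begin{theorem}\label{th:limit}
Under the same assumptions, let $\tau\le\tau_0$ and start the limiting chain at any $(m_0,D_0)$ with $m_0\notin\cC$. Almost surely there is $\theta^\dagger\in\cS$ with $|m_n-\theta^\dagger|=O((2/3)^n)$.
\end{theorem}

\begin{remark}
Measured with the covariance $\Sigma_\nu$, the barriers between wells have height of order $\eps^{-2}$. Yet the length $n_0$ of the search phase does not depend on $\eps$. Accuracy $O(\eps)$ is reached after $n_0+\log_4(1/\eps)$ iterations.
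\end{remark}

\begin{remark}
The number $n_0$ depends on $\G$, $J$, $\tau$, $r_0$ and $p$, and may be very large. We make no claim of efficiency in high dimension; closely related black-box problems have exponential query complexity \cite{HPV}. The theorems also do not say which solution is selected when there are several.
\end{remark}

\subsection{The Mechanism}\label{ssec:mech}

We now state the steps of the proof, under the hypotheses of Theorem \ref{th:main} and with $\tau\le1$. Expectations are conditional on the current state $(m,D)$. The constants $c,C$ do not depend on $\tau$, while $C_\tau$ may. The first lemma controls the spread, even in unobserved directions.

\begin{lemma}\label{le:spread}
For every $\eps\ge0$ we have $\E|D'|^2\le|D|^2+N_\theta k$. For the limiting chain,
\[
\E|D'|^2\le|D|^2-c|D|+C .
\]
\end{lemma}

Let $M=Z^0B(Z^0)$. The linearized residual is reduced by the factor $\chi=|(I-M)z(m)|/|z(m)|\le1$, where $\chi=0$ if $z(m)=0$.

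\begin{lemma}\label{le:contr}
There are $\varrho_0,\tau_1>0$ such that $\E\chi\le1/8$ for all $\tau\le\tau_1$ and all $D$, whenever $|z(m)|\le\varrho_0$ or, for type I, $m\notin\BB$.
\end{lemma}

To measure repulsion, choose $H$ and $v$ at each $x\in\cC$ as in Assumption \ref{as:nd}(c), periodically for type II. Choose $\rho_1>0$ so that distinct points of $\cC$ are more than $3\rho_1$ apart, and set
\[
W_x(e)=\bigl((v^THe)^2+\tau^2|e|^2\bigr)^{1/2},\qquad X_x(m)=\log^+\frac{\tau\rho_1}{W_x(m-x)},\qquad X=\sum_{x\in\cC}X_x .
\]
The term $X_x(m)$ vanishes unless $|m-x|<\rho_1$, so at most one term is nonzero.

\begin{lemma}[Repulsion]\label{le:rep}
For the limiting chain with $m\notin\cC$, we have $m'\notin\cC$ almost surely, and
\begin{equation}\label{eq:crude}
\E X(m')\le X(m)+C_\tau+C\log(1+|D|).
\end{equation}
For every $b$ there is $\rho=\rho(\tau,b)>0$ such that, if $|D|\le b$ and $\dist(m,\cC)<\rho$, then
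\begin{equation}\label{eq:fine}
\E X(m')\le X(m)-\log(1/\tau)+3\log(1+|D|)+C,
\end{equation}
with $C$ independent of $\tau$ and $b$.
\end{lemma}

Let $T_\varrho$ be the first time at which the chain lies in the open set $\cT_\varrho=\{|z(m)|<\varrho,\ |D|<1\}$.

\begin{lemma}[Accessibility]\label{le:acc}
Let $\varrho,b,\rho>0$ and $\cK=\{|D|\le b,\ |z(m)|\le b,\ \dist(m,\cC)\ge\rho\}$. There are $\bar n$ and $q>0$ such that the limiting chain satisfies $\PP(T_\varrho\le\bar n)\ge q$ from every state in $\cK$.
\end{lemma}

\begin{proposition}\label{pr:hit}
There is $\tau_0\in(0,\tau_1]$ such that, for $\tau\le\tau_0$, $\varrho>0$ and $m_0\notin\cC$, the limiting chain satisfies
\[
\E T_\varrho\le C_{\tau,\varrho}\bigl(1+X(m_0)+\log(1+|z(m_0)|)+|D_0|^2\bigr).
\]
\end{proposition}

Finally we return to $\eps\ge0$. For the noise used in the step $n\to n+1$, put
\[
\zeta_n=1+|\Xi|+|V|+|\xi|+|\upsilon|,\qquad \beta_n=\zeta_n+|D_n| .
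\]
Let $\sigma$ be the first $n$ at which the following condition fails:
\begin{equation}\label{eq:small}
\eps\beta_n^4\le c_*\quad\text{and}\quad\beta_n^2|z(m_n)|\le c_* .
\end{equation}

\begin{lemma}[Capture]\label{le:cap}
Let $\tau\le\tau_1$, and let $c_*>0$ be sufficiently small, depending on $\tau$.
\begin{itemize}
\item[(a)] For $n\ge1$, $\E\bigl[1_{\{\sigma\ge n\}}\max_j|z(\theta_n^j)|\bigr]\le4^{-n}|z(m_0)|+C_\tau\eps$.
\item[(b)] Given $p,b_0>0$ there are $\varrho,\eps_0\in(0,1)$ such that the following hold whenever $|z(m_0)|\le\varrho$ and $|D_0|\le b_0$. If $0<\eps\le\eps_0$, then $\PP(\sigma>n_\eps)\ge1-p$. If $\eps=0$, then with probability at least $1-p$ the mean converges to a solution at rate $O((2/3)^n)$.
\end{itemize}
\end{lemma}

\section{A Variant For General Forward Maps}\label{sec:lift}

In \cite[Subsection 4.1]{HSS}, constraints are imposed by composing the forward map with a change of variables. A periodic version of this device, together with a weight, removes the restrictions on dimensions, on local minima and on behaviour at infinity.

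Let $\Omega\subset\R^d$ be open and let $\F:\Omega\to\R^{d_y}$ be smooth. For a smooth map
\[
\psi=(\varphi,w_1,w_2):\ \R^{d+2}/\mathbb Z^{d+2}\to\Omega\times(\R^2\setminus\{0\}),
\]
consider the problem $\G(\theta)=0$, where
\begin{equation}\label{eq:lift}
\G(\theta)=\Bigl(w_1(\theta)\bigl(\F(\varphi(\theta))-y\bigr),\ w_2(\theta)\bigl(\F(\varphi(\theta))-y\bigr)\Bigr).
\end{equation}
One evaluation of $\G$ costs one evaluation of $\F$. No false solutions are created, since $\G(\theta)=0$ exactly when $\F(\varphi(\theta))=y$.

\begin{theorem}\label{th:lift}
Suppose that $d\F$ has rank $\min\{d,d_y\}$ at every point of $\F^{-1}(y)$. There is a residual set of smooth maps $\psi$ for which the following holds. If the range of $\varphi$ meets $\F^{-1}(y)$, then \eqref{eq:lift} is of type II and satisfies Assumption \ref{as:nd}.

Theorems \ref{th:main} and \ref{th:limit} then apply for every $J\ge d+3$. In particular, \eqref{eq:main} holds for $\dist(\varphi(\theta_n^j),\F^{-1}(y))$, also when $y$ is observed with error $O(\eps)$.
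\end{theorem}

\begin{remark}
Take $\Omega=(-1,1)^d$ and suppose that a solution lies in $(-a,a)^d$, with $a<1$. Then the range condition holds for every $\varphi$ which is $C^1$-close to $\theta\mapsto(a\sin2\pi\theta_{(i)})_{i\le d}$. The original misfit may have degenerate minima or plateaus.
\end{remark}

\section{Counterexamples}\label{sec:neg}

We use ExKI, UKI and the GAA as defined in \cite[Section 2]{HSS}, with $\alpha=1$, the covariances \eqref{eq:hyper} for $Q=R=I$, and $C_0=\eps^2I$.

\begin{theorem}\label{th:neg}
\leavevmode
\begin{itemize}
\item[(a)] There is a map $\G:\R^2\to\R^2$ of type I which satisfies Assumption \ref{as:nd} with $y=0$, and an open set of initial means, with the following property. For every $\tau\le1/4$ and all small $\eps$, each of ExKI, UKI and the GAA has $|\G(m_n)|\ge1$ for all $n$.
\item[(b)] Let $\G:\R^2\to\R^3$ equal $(\theta,1)$ on the unit disc, and let $y=0$ and $J\ge3$. For small $\tau$, for $r_0$ near $0$ and for small $\eps$, EKI stays in the unit disc for $\exp(\eps^{-1/9})$ steps with probability at least $1/2$. This is so whatever solutions exist outside the disc.
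\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{th:main} applies to the map in (a). On that problem the ranking of UKI above EKI, observed in the experiments of \cite{HSS}, is therefore reversed in the long run. Part (b) shows why Assumption \ref{as:nd}(c) asks for a null vector.
\end{remark}

\section{Conclusion}

For nondegenerate problems which are periodic or affine outside a ball, the evolution noise of \cite{HSS} makes finite-ensemble EKI a global solver in the small-noise regime \eqref{eq:hyper}. It destabilizes the spurious critical points and keeps the gain random, while the solutions remain stable. The deterministic Kalman inversions can fail on the same problems. Natural open questions are explicit bounds on the search time, the case of large $\tau$ or smaller ensembles, and the case $\alpha<1$.

\appendix
\section{Proof of Theorems}\label{app}

Throughout, $A=d\G(m)$.

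\begin{proof}[Proof of Lemma \ref{le:spread}]
For any $Z$, put $S=(Z^TZ+\tau^2I)^{-1}$. Then $B=SZ^T$ and $I-BZ=\tau^2S$. Averaging \eqref{eq:step} over $V$ gives
\[
\E_V|D'|^2=\tau^4|\pD S|^2+\tau^2|\pD SZ^T|^2=|\pD|^2-\mathcal D,\qquad \mathcal D:=\tr\bigl(\pD Z^T(ZZ^T+\tau^2I)^{-1}Z\pD^T\bigr)\ge0 .
\]
Since $\E|\pD|^2=|D|^2+N_\theta k$, the first claim follows.

Now let $Z=A\pD$. Choose unit vectors $u,w$ with $A^Tu=aw$ and $a=\|A\|$. By Assumptions \ref{as:type} and \ref{as:nd}(a), $a$ is bounded below. Put $x=\pD^Tw$ and $Y=|\pD x|$, so that $Y\ge w^T\pD x=|x|^2$. Every $\Gamma\succ0$ satisfies $\Gamma^{-1}\succeq uu^T/(u^T\Gamma u)$. Hence
\[
\mathcal D\ge\frac{a^2Y^2}{\tau^2+a^2|x|^2}\ge\frac{a^2Y^2}{1+a^2Y}\ge Y-a^{-2}.
\]
If $q$ is a leading right singular vector of $D$, then
\[
Y\ge\|D\|\,|q^Tx|-|\Xi||x|\ge\|D\|\,|q^Tx|-\tfrac12(|\Xi|^2+Y).
\]
The variable $q^Tx$ is Gaussian with variance one, so $\E|q^Tx|\ge\sqrt{2/\pi}$. Thus $\E Y\ge c|D|-C$.
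\end{proof}

\begin{proof}[Proof of Lemma \ref{le:contr}]
In both cases $z(m)=Ae+z_1$ with $|e|\le C|z|$ and $|z_1|\le C\varrho_0|z|$. This follows from \eqref{eq:range} in the first case and from surjectivity of $G$ in the second.

Let $l=\min\{N_\theta,N_y\}\le k$. Let $\Pi\in\R^{l\times N_\theta}$ have orthonormal rows whose span contains the rows of $A$. The $l\times k$ matrix $\Gamma=\Pi\pD$ is a shifted standard Gaussian matrix; let $s$ be its smallest singular value. We have $Ae=Z^0\Gamma^+\Pi e$ and $\|(I-M)Z^0\|\le\tau/2$. Therefore
\[
\chi\le\min\{1,C\tau/s\}+C\varrho_0 .
\]
Let $d_i$ be the distance from the $i$th row of $\Gamma$ to the span of the others. Then $s^{-2}\le\tr(\Gamma\Gamma^T)^{-1}=\sum_id_i^{-2}$. Given the other rows, $d_i$ is at least the modulus of a Gaussian variable of variance one. Hence $\PP(s\le t)\le l^{3/2}t$, uniformly in $D$. The claim follows for small $\varrho_0$ and $\tau_1$.
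\end{proof}

\begin{proof}[Proof of Lemma \ref{le:rep}]
The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $P$ of degree at most $r$ in a standard Gaussian vector satisfies
\begin{equation}\label{eq:CW}
\PP\bigl(|P|\le t\|P\|_{L^2}\bigr)\le Cr\,t^{1/r}.
\end{equation}

\emph{Step 1: concentration of the logarithm.} Fix $x\in\cC$ and let $f=W_x(m'-x)$. By \eqref{eq:limit} and Cramer's rule, $f^2=P_1/P_2$. Here $P_2=\det(S^{-1})^2$, and $P_1,P_2$ are polynomials in $\Xi$ of degree at most $4k$. At $\Xi=-D$ we have $m'=m$, so
\[
P_1(-D)=\tau^{4k}W_x(m-x)^2\ne0 .
\]
In particular $m'\ne x$ almost surely. Put $\lambda_x=\frac12\log(\|P_1\|_{L^2}/\|P_2\|_{L^2})$ and $Y_x=|\log f-\lambda_x|$. By \eqref{eq:CW} and Chebyshev's inequality, there is $s=s(k)>0$ with
\begin{equation}\label{eq:conc}
\E e^{2sY_x}\le C,\qquad\text{and clearly}\qquad X_x(m')\le\bigl(\log(\tau\rho_1)-\lambda_x\bigr)^++Y_x .
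\end{equation}

\emph{Step 2: proof of \eqref{eq:crude}.} Equivalence of norms on polynomials of bounded degree gives $|P_1(-D)|\le C(1+|D|)^{4k}\|P_1\|_{L^2}$. Also $\|P_2\|_{L^2}\le C(1+|D|)^{4k}$. Together with \eqref{eq:conc}, this yields
\begin{equation}\label{eq:each}
X_x(m')\le X_x(m)+C_\tau+4k\log(1+|D|)+Y_x .
\end{equation}
The events $\cE_x=\{|m'-x|<\rho_1\}$ are disjoint, and $X_x(m')=0$ off $\cE_x$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E\sum_xY_x1_{\cE_x}\le s^{-1}\log\Bigl(1+C\sum_x\PP(\cE_x)^{1/2}\Bigr).
\]
For type I the last sum has finitely many terms. For type II the residual is bounded, so $|m'-m|\le C_\tau(|D|+|\Xi|)$, and the sum is at most $C_\tau(1+|D|)^{N_\theta}$. This proves \eqref{eq:crude}.

\emph{Step 3: amplification.} Let $e=m-x$. Let $S_*$ be the matrix $S$ computed with $d\G(x)$ in place of $A$, and consider the linearized step $\tilde e=e-\pD S_*\pD^THe$. The matrix $d\G(x)$ has both a kernel and a cokernel, so its rank is less than $\min\{N_\theta,N_y\}\le k$. Hence
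\[
\|S_*\|=\tau^{-2}.
\]
Write $He=\ell v+g_\perp$ and $Hv=hv+h_\perp$, with $g_\perp,h_\perp$ orthogonal to $v$. Thus $\ell=v^THe$ and $h=v^THv\ne0$.

Condition on $(I-vv^T)\Xi$. Since $d\G(x)v=0$, this fixes $S_*$, as well as $a_1=\pD^Tg_\perp$ and $a_2=\pD^Th_\perp$. It leaves $\pD^Tv=a_0+\gamma$, with $a_0=D^Tv$ and $\gamma\sim\N(0,I_k)$. Now
\[
v^TH\tilde e=\ell-\bigl(h(a_0+\gamma)+a_2\bigr)^TS_*\bigl(\ell(a_0+\gamma)+a_1\bigr)
\]
is a quadratic polynomial in $\gamma$, with variance
\[
\varsigma^2=2h^2\ell^2|S_*|^2+\bigl|S_*\bigl(ha_1+\ell(a_2+2ha_0)\bigr)\bigr|^2 .
\]
The first term gives $\tau^{-2}|\ell|\le C\varsigma$. The second then gives $|S_*a_1|\le C\varsigma(1+|D|+|\Xi|)$, and so $|a_1|\le C\varsigma(1+|D|+|\Xi|)^3$.

The vector $a_1$ is Gaussian with covariance $|g_\perp|^2I_k$. Using this and \eqref{eq:CW}, we can choose constants so that, with probability at least $1/2$,
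\[
|\Xi|\le C,\qquad|a_1|\ge c|g_\perp|,\qquad|v^TH\tilde e|\ge c\varsigma .
\]
On this event, since $H$ is invertible,
\[
|v^TH\tilde e|\ge c\,\frac{\tau^{-2}|\ell|+|g_\perp|}{(1+|D|)^3}\ge c\,\frac{W_x(e)}{\tau(1+|D|)^3}.
\]
The right side is at least $c|e|(1+b)^{-3}$. For fixed $\tau$ and $b$, we have $m'-x=\tilde e+o(|e|)$ as $e\to0$, uniformly on the event. So if $\rho$ is small, then $f\ge t:=cW_x(e)\tau^{-1}(1+|D|)^{-3}$ with probability at least $1/2$, where $c$ is independent of $\tau$ and $b$.

\emph{Step 4: proof of \eqref{eq:fine}.} Step 3 gives $\lambda_x\ge\log t-2\E Y_x\ge\log t-C$. Decrease $\rho$ so that $X_x(m)\ge\log(1/\tau)$. Then \eqref{eq:conc} bounds $\E X_x(m')$ by the right side of \eqref{eq:fine}.

For $x'\ne x$ we have $X_{x'}(m)=0$, so \eqref{eq:each} gives $\E X_{x'}(m')\le C_{\tau,b}\PP(\cE_{x'})^{1/2}$. Since $|m'-m|\le C_\tau(b+|\Xi|)^2|e|$, the sum of these terms over $x'\ne x$ tends to zero with $e$. It is at most one when $\rho$ is small.
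\end{proof}

\begin{proof}[Proof of Lemma \ref{le:acc}]
Regard $\pD$ in \eqref{eq:limit} as a control. Let $\cB$ be the set of means from which no finite sequence of controls leads into $\{|z|<\varrho\}$. This set is closed, disjoint from $\cS$, invariant under every control, and periodic for type II. We first show that $\cB\subset\cC$.

\emph{Step 1: available moves.} The move $x\mapsto x+\delta$ can be realized whenever
\begin{equation}\label{eq:move}
|d\G(x)\delta|^2<-\nabla\Phi(x)^T\delta .
\end{equation}
Indeed, let $\pD$ have first column $t\delta$ and all other columns zero, where $t^2=\tau^2/(-\nabla\Phi^T\delta-|d\G\delta|^2)$.

For type I, put $z_\infty(\theta)=G\theta+g_0-y$. If $x\notin\BB$, then \eqref{eq:move} for $x\mapsto x'$ reads
\begin{equation}\label{eq:far}
|z_\infty(x')|^2<z_\infty(x)^Tz_\infty(x').
\end{equation}
Still for type I, fix a bound on $|z(x)|$ and let $t$ be large. Every control within distance one of $tG^+[I,0]$ moves $x\notin\BB$ by a bounded amount and makes $|z_\infty|<\varrho/2$. If $|x|$ is large enough, the new point is again outside $\BB$, where $z=z_\infty$. Hence each set $\cB\cap\{\Phi\le\text{const}\}$ is bounded.

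\emph{Step 2: descent.} Suppose that $\cB\setminus\cC\ne\emptyset$. By Step 1 or by periodicity, $\Phi$ has a minimizer $x$ on the closure of this set. If $\nabla\Phi(x)\ne0$, a short gradient step satisfies \eqref{eq:move}, avoids $\cC$ and lowers $\Phi$, which is impossible. So $x\in\cC$, and there are points $x_i\in\cB\setminus\cC$ converging to $x$. Put $e_i=x_i-x$ and $g_i=\nabla\Phi(x_i)$. Since $H$ is invertible, $|g_i|$ is comparable to $|e_i|$. Also $|d\G(x_i)v|\le L|e_i|$.

\emph{Step 3: $\cB$ contains a half-line.} We claim that the sequence may be chosen so that $|v^Tg_i|\ge c|e_i|>0$. If no subsequence has this property, then $v^Tg_i=o(|g_i|)$. In that case take
\[
\delta_i=-sg_i+t|g_i|v,\qquad s=\frac1{2L^2},\qquad t=\frac{s|Hv|+1}{|v^THv|}.
\]
Then $-g_i^T\delta_i=(s+o(1))|g_i|^2$ and $|d\G(x_i)\delta_i|^2\le(s/2+o(1))|g_i|^2$. So \eqref{eq:move} holds for large $i$, and $x_i+\delta_i\in\cB$. Moreover
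\[
|v^T\nabla\Phi(x_i+\delta_i)|=|v^TH\delta_i|+o(|g_i|)\ge(1+o(1))|g_i| .
\]
Replacing $x_i$ by $x_i+\delta_i$ proves the claim.

Passing to a subsequence and changing the sign of $v$ if necessary, we have $v^Tg_i\le-c|e_i|$. Fix any $t>0$. For large $i$ we have $t^2L^2|e_i|^2<ct|e_i|$, so $\delta=tv$ satisfies \eqref{eq:move} at $x_i$. As $\cB$ is closed, $x+tv\in\cB$ for all $t>0$.

\emph{Step 4: contradiction.} For type II this half-line is dense modulo the lattice. Then $\cB=\R^{N_\theta}$, although $\cS\ne\emptyset$.

For type I, Step 1 shows that $|z_\infty|\to\infty$ along the half-line. Choose $x^\circ$ with $|z(x^\circ)|<\varrho$ and $z_\infty(x^\circ)\ne0$. By \eqref{eq:far}, one move can rotate $z_\infty$ by any angle up to $\pi/3$ while dividing its length by $3$. Start far out on the half-line. Since $N_y\ge2$, three such moves stay outside $\BB$ and lead to a point where $z_\infty=a\,z_\infty(x^\circ)$ with $a>1$. From there \eqref{eq:far} permits a move to $x^\circ\notin\cB$, a contradiction. Hence $\cB\subset\cC$.

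\emph{Step 5: uniformity.} Every $x\notin\cC$ thus has a control sequence leading into $\{|z|<\varrho\}$. Append the control $\pD=0$, which fixes the mean and gives $D'=0$. By continuity, $\cT_\varrho$ is still reached if $x$ and the controls are slightly perturbed and $|V|\le1$ at each step. Along such a path $D$ stays bounded. So at each step $\pD=D+\Xi$ falls in the required ball with probability bounded below.

Compactness now proves the lemma for type II, and on any bounded part of $\cK$ for type I. On the rest of $\cK$, use the controls near $tG^+[I,0]$ from Step 1, followed by a control near zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:hit}]
Write $\Delta$ for the increment in one step. Let $\Lambda(m)=\log(1+|z_\infty(m)|)$ for type I, and $\Lambda=0$ for type II.

For type I and $m\notin\BB$, we have $|z_\infty(m')|=\chi|z_\infty(m)|$. So $\Delta\Lambda\le0$ there. If also $|z(m)|\ge6$, then Lemma \ref{le:contr} and Jensen's inequality give $\E\Delta\Lambda\le-\log4$. For every $m$ we have $\Delta\Lambda\le\log(1+L|m'-m|)$. Hence in all cases $\E\Delta\Lambda\le C_\tau+\log(1+|D|)$.

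We now choose constants in order.
\begin{enumerate}
\item Add \eqref{eq:fine} to the bound of Lemma \ref{le:spread}. The function $3\log(1+t)-ct$ is bounded above. So there is $\tau_0\le\tau_1$, independent of $b$, such that $\E\Delta(X+|D|^2)\le-2$ wherever \eqref{eq:fine} applies, for all $\tau\le\tau_0$. Fix such a $\tau$.
\item By \eqref{eq:crude} and Lemma \ref{le:spread}, $\E\Delta(X+|D|^2)\le a_\tau-c|D|/2$ everywhere, for some $a_\tau>0$. Define
\[
\cL=X+|D|^2+(a_\tau+1)\Lambda\ge0 .
\]
\item Choose $b$ so large that $\E\Delta\cL\le-1$ whenever $|D|>b$ or $|z(m)|>b$. For large $b$, the second condition is void for type II and forces $m\notin\BB$ for type I.
\item Choose $\rho$ as in Lemma \ref{le:rep}. If $|D|\le b$ and $\dist(m,\cC)<\rho$, then $\E|m'-m|\le C_{\tau,b}\rho$. After decreasing $\rho$, we have $(a_\tau+1)\E\Delta\Lambda\le1$ there.
\end{enumerate}
Altogether $\E\Delta\cL\le-1+C_\tau1_{\cK}$. Summing up to time $T_\varrho\wedge n$ gives
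\[
\E(T_\varrho\wedge n)\le\cL(m_0,D_0)+C_\tau\,\E\,\#\{t<T_\varrho:(m_t,D_t)\in\cK\}.
\]
By Lemma \ref{le:acc} and the strong Markov property, the last expectation is at most $(\bar n+1)/q$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cap}]
In this proof all constants may depend on $\tau$ and on the bounds for $g_\eps$.

\emph{Step 1: one iteration.} Since $|\widehat\theta^j-m|\le\eps\beta$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
Z=Z^0+O(\eps\beta^2),\qquad\widehat y=\G(m)+O(\eps\zeta+\eps^2\beta^2).
\end{equation}
These estimates also hold when the algorithm evaluates $\G+\eps g_\eps$. Assume \eqref{eq:small}, and write $z=z(m)$. Then $AK=M+O(\eps\beta^3)$ and $|m'-m|\le C\beta(|z|+\eps\zeta)$. Expanding $z(m')$ about $m$, we obtain
\begin{equation}\label{eq:res}
|z(m')|\le\bigl(\chi+C\eps\beta^3+C\beta^2|z|\bigr)|z|+C\eps\zeta .
\end{equation}
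Take $c_*\le\varrho_0$ so small that the bracket is at most $\chi+1/8$.

Next, $D'=\pD T$ with $T=I-B(Z)(Z+\tau V/\sqrt k)$. Both $|T|$ and $|ZT|$ are at most $C\zeta$. By \eqref{eq:taylor} and \eqref{eq:small},
\begin{equation}\label{eq:AD}
|D'|\le C\beta\zeta,\qquad|AD'|\le C\zeta .
\end{equation}
Condition \eqref{eq:small} also gives $|m'-m||D'|\le C\zeta$ and $\eps|D'|^2\le C$. Hence every updated particle satisfies
\begin{equation}\label{eq:part}
|z((\theta^j)')-z(m')|\le\eps|d\G(m')D'|+C\eps^2|D'|^2\le C\eps\zeta .
\end{equation}

\emph{Step 2: proof of (a).} Let $\mu_n=\chi_n+1/8$ if $|z(m_n)|\le\varrho_0$, and $\mu_n=0$ otherwise. By Lemma \ref{le:contr}, the mean of $\mu_n$ given the past is at most $1/4$. Define
\[
u_n=\prod_{t<n}\mu_t,\qquad x_0=0,\qquad x_{n+1}=\mu_nx_n+C\zeta_n .
\]
Then $\E u_n\le4^{-n}$ and $\E x_n\le C$. By \eqref{eq:res},
\begin{equation}\label{eq:comp}
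|z(m_n)|\le u_n|z(m_0)|+\eps x_n\qquad\text{for }n\le\sigma .
\end{equation}
Together with \eqref{eq:part}, this proves (a).

\emph{Step 3: the polynomial horizon.} By Lemma \ref{le:spread}, $\E\beta_n^2\le C(b_0^2+n+1)$. Markov's inequality and a union bound give $\Theta=\Theta(p,b_0)$ such that, with probability at least $1-p/2$,
\[
u_n\le\Theta2^{-n},\qquad x_n\le\Theta(n+1)^2,\qquad\beta_n\le\Theta(n+1)^2\qquad\text{for all }n .
\]
On this event, for $n\le\sigma$,
\[
\eps\beta_n^4\le\eps\Theta^4(n+1)^8,\qquad\beta_n^2|z(m_n)|\le\Theta^3(n+1)^4\bigl(2^{-n}\varrho+\eps(n+1)^2\bigr).
\]
For small $\varrho$ and $\eps_0$, both are at most $c_*$ when $n\le\eps^{-1/9}$. Thus $\sigma>\eps^{-1/9}$. If $\eps=0$, then $\sigma=\infty$, $z(m_n)\to0$ and $|m_{n+1}-m_n|=O(n^22^{-n})$, which proves the assertion for that case.

\emph{Step 4: isolated solutions.} At an isolated solution, Assumption \ref{as:nd}(b) gives $|d\G\,e|\ge|e|/\kappa$ for all $e$. For small $c_*$, \eqref{eq:AD} therefore improves to $|D'|\le C\zeta$.

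Let $b=\lceil\eps^{-1/8}\rceil$ and $n_1=\lceil\log_2(1/\eps)\rceil$. On the event of Step 3, for small $\eps$, we have $|z(m_{n_1})|\le\eps b^2$ and $\beta_{n_1}\le b$. Require in addition that, up to time $n_\eps+1$, every $\zeta_n\le b$ and any $b$ consecutive indices include one with $\mu_n\le1/2$. This fails with probability at most $Cn_\eps(e^{-cb^2}+2^{-b})$, which is below $p/2$ for small $\eps$.

We show by induction that $|z(m_n)|\le C_2\eps b^2$ and $\beta_n\le C_2b$ for $n_1\le n\le n_\eps$. For small $\eps$ these bounds imply \eqref{eq:small}. They also reduce \eqref{eq:res} to
\[
|z(m_{n+1})|\le\chi_n|z(m_n)|+C_1\eps b,
\]
with $C_1$ independent of $C_2$. All the $\chi_n$ are at most $1$, and one in every $b$ is at most $1/2$. Hence $|z(m_{n+1})|\le(1+2C_1)\eps b^2$. Also $\beta_{n+1}\le(1+C)b$. The induction closes for large $C_2$, and so $\sigma>n_\eps$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:limit}]
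Given $p$, take $\varrho$ from Lemma \ref{le:cap}(b), applied with $p/2$ and $b_0=1$. By Proposition \ref{pr:hit}, the limiting chain reaches $\cT_\varrho$ almost surely. From there it converges at the stated rate with probability at least $1-p/2$. Since $p$ is arbitrary, Theorem \ref{th:limit} follows.

Now drive \eqref{eq:step} with the same rescaled noise for every $\eps$. By \eqref{eq:hyper}, $D_0$ is a standard Gaussian matrix and $m_0\to r_0$ as $\eps\to0$. By \eqref{eq:taylor} and induction, for each fixed $n$ the state $(m_n,D_n)$ converges almost surely to that of the limiting chain started at $(r_0,D_0)$.

Choose $n_0$ so that the limiting chain has $\PP(T_\varrho\le n_0)\ge1-p/4$. Since $\cT_\varrho$ is open, EKI has $\PP(T_\varrho\le n_0)\ge1-p/2$ for all small $\eps$. Let $\Omega_\eps$ be the event that $T_\varrho\le n_0$ and that the chain restarted at $T_\varrho$ has $\sigma>n_\eps$. By the strong Markov property and Lemma \ref{le:cap}(b), $\PP(\Omega_\eps)\ge1-p$. Lemma \ref{le:cap}(a) and Assumption \ref{as:nd}(b) then give \eqref{eq:main}.
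\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:gen}]
We use the following consequence of Thom's transversality theorem \cite[Chapter II, Theorem 4.9]{GG}. Suppose that a set of $2$-jets of maps on an $N$-dimensional manifold lies in a countable union of submanifolds of codimension greater than $N$. Then the maps whose $2$-jet avoids it are residual, and hence dense, in the Whitney topology.

Let $N=N_\theta$, and write a jet as $(z,A,A_2)$. We exclude the following sets.
\begin{itemize}
\item $A=0$. This has codimension $N_yN>N$.
\item $z=0$ and $A$ not surjective. This has codimension $N_y+(N-N_y+1)=N+1$.
\item Three subsets of the manifold $\{z\ne0,\ A^Tz=0\}$, which has codimension $N$. They are the subsets where $H=A^TA+z^TA_2$ is singular, where the quadratic form of $H$ vanishes on $\ker A$, and (for type II) where $\ker A$ is orthogonal to a nonzero vector of the dual lattice.
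\end{itemize}
On that manifold, $H$ ranges over all symmetric matrices as $A_2$ varies. For fixed $z$, the matrix $A$ is an arbitrary linear map into a space of dimension $N_y-1<N$. So each of the three subsets has positive codimension in it.

If these sets are avoided, then (a) holds. Almost every $v\in\ker A$ satisfies (c), with density following from Kronecker's theorem. If $\cS\ne\emptyset$, then (b) holds near $\cS$ by the implicit function theorem. It holds away from $\cS$ because there $|z|$ is bounded below and $\dist(\theta,\cS)\le C(1+|z|)$.

For type II, apply this argument on the torus. For type I, apply it on $\BB$, with a perturbation that tends to zero in $C^2$ at the boundary. In that case $z-z_\infty$ is bounded, so Brouwer's theorem gives a solution in the range of $G^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lift}]
Write $\G=\Psi\circ\psi$, where $\Psi(x,w)=\bigl(w_1(\F(x)-y),\,w_2(\F(x)-y)\bigr)$. Let $f=\frac12|R^{-1/2}\Psi|^2$ and $N=d+2$. The zero set $\mathcal Z$ of $\Psi$ is a submanifold of codimension $r=\min\{d,d_y\}$, with tangent space $\ker d\Psi$. Off $\mathcal Z$, differentiation in $w$ shows that $d\Psi$ has rank at least $2$ and that $\nabla f\ne0$.

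Write a $2$-jet of $\psi$ as $(u,F,F_2)$. We exclude the following sets.
\begin{itemize}
\item $u\in\mathcal Z$ and $F$ not transversal to $\mathcal Z$. This has codimension $r+(N-r+1)=N+1$.
\item $u\notin\mathcal Z$ and $d\Psi(u)F=0$. Locally this lies in a submanifold of codimension $2N$.
\item Three subsets of the manifold $\{u\notin\mathcal Z,\ F^T\nabla f(u)=0\}$, which has codimension $N$. They are the subsets where $H=F^T\nabla^2f\,F+\nabla f^TF_2$ is singular, where its quadratic form vanishes on $\ker F$, and where $\ker F$ is orthogonal to a nonzero integer vector.
\end{itemize}
As before, $H$ is an arbitrary symmetric matrix, and $F$ is an arbitrary map into a hyperplane. So the three subsets have codimension greater than $N$. A residual set of maps $\psi$ therefore avoids all of these sets.

For such $\psi$, (a) holds, and (c) holds because $\ker F\subset\ker d\G$. By transversality, $\cS$ is a compact submanifold with tangent space $\ker d\G$. It is nonempty by the range condition, and (b) follows. An error $O(\eps)$ in $y$ changes $\G$ by $O(\eps)$ in $C^1$. Finally, $\varphi$ is Lipschitz and maps $\cS$ into $\F^{-1}(y)$.
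\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
(a) Let $p_\pm=(\pm1,0)$ and $A_\pm=\mathrm{diag}(\pm1,1)$. On the closed disc of radius $1/2$ about $p_\pm$, define
\[
\G(\theta)=A_\pm(\theta-p_\mp)=\bigl(1+|\theta_{(1)}|,\ \theta_{(2)}\bigr).
\]
Extend $\G$ smoothly so that it is the identity outside a large ball. Apply the proof of Proposition \ref{pr:gen} on this ball with the two discs removed. The resulting map satisfies Assumption \ref{as:nd} and is unchanged on the discs.

Suppose that $|m_n-p_\pm|\le1/4$ and $C_n\preceq\eps^2I$. The predicted covariance then satisfies $\eps^2I\preceq\widehat C\preceq2\eps^2I$. For small $\eps$ all sigma points lie in the disc, so ExKI and UKI both perform the Kalman update for the affine map. Since $A_\pm$ is orthogonal,
\[
m_{n+1}-p_\mp=\eps^2\tau^2\bigl(\widehat C+\eps^2\tau^2I\bigr)^{-1}(m_n-p_\mp),\qquad C_{n+1}\preceq\eps^2\tau^2I .
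\]
Thus $|m_{n+1}-p_\mp|\le9\tau^2/4<1/4$. For the GAA, the Gaussian integrals differ from those of the affine map by $O(e^{-c/\eps^2})$. So the bounds $|m_{n+1}-p_\mp|\le1/4$ and $C_{n+1}\preceq\eps^2I$ hold for it as well. By induction the mean alternates between the two discs for ever, and $|\G|\ge1$ on both.

(b) While the predicted particles lie in the unit disc, the third row of $Z$ vanishes, and so does the third column of $K$. The iteration then coincides with EKI for the identity map on $\R^2$ with data $0$. That problem satisfies Assumptions \ref{as:type} and \ref{as:nd} and has one solution.

Apply Lemma \ref{le:cap}(b) to it with $p=1/4$, and with $b_0$ such that $\PP(|D_0|>b_0)\le1/8$. Take $c_*$ so small that \eqref{eq:small}, \eqref{eq:res} and \eqref{eq:part} confine all predicted and updated particles to the disc. For $r_0$ near $0$ and small $\eps$, we have $|z(m_0)|\le\varrho$ with probability at least $7/8$. The claim follows.
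\end{proof}

\end{document}
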